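# Split Gibbs Discrete Diffusion Needs Score Error $N^{-D+o(D)}$ in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the guarantee for split Gibbs discrete diffusion (SGDD) can be strengthened from Fisher information to total variation. We consider length-$D$ sequences over a fixed alphabet of size $N$, with likelihoods that vary by at most a fixed factor. The sampler starts from the prior, performs both steps without discretization error, and follows any noise schedule chosen before the run. We construct a prior, a likelihood, and a score estimate with relative error at most $N^{-D+o(D)}$ at every state and noise level. On this instance, no schedule of any length gets asymptotically closer to the posterior than the prior already is. The exponent is optimal, since relative error $N^{-D}/D^3$ suffices on every instance. With exact scores, we show that the minimax number of iterations for any fixed nontrivial accuracy is $((c+o(1))D)^{D/2}$, and we compute $c$.

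## 1 Introduction

This paper concerns the worst-case accuracy of plug-and-play posterior sampling with discrete diffusion priors. Given the scores of a prior $p$ on $\{1,\dots,N\}^D$ and a likelihood $\ell$, the task is to sample from $\pi\propto p\ell$. The SGDD algorithm of Chu et al. [1] alternates a likelihood step with a denoising step while lowering a noise level $\eta$.

The analysis in [1] fixes $\eta$. It bounds an averaged relative Fisher information by $O(1/K)$ after $K$ iterations, plus terms for score and discretization error. Fisher information is known to be insensitive to the weights of separated modes [2]. One might still expect annealing to recover those weights, because SGDD has accurate scores at all noise levels, and these suffice to sample the prior itself.

We determine the cost of such a total variation guarantee for bounded likelihoods and an idealized sampler started from the prior. The tolerable score error is the reciprocal of the number of states, up to a factor $e^{o(D)}$ (Theorem 1). This holds even with unlimited iterations and a non-monotone schedule tuned to the instance. With exact scores, the required number of iterations grows faster than the number of states, and we find the exact constant in its base (Theorem 2).

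These obstructions belong to the algorithm. On our main example, rejection sampling with the same estimated score has exponentially small error after a constant expected number of diffusion samples. The Fisher information guarantee also holds there, in a form stronger than that of [1] (Proposition 3).

## 2 Preliminaries

### 2.1 Discrete Diffusion Models

Let $\mathcal X=\{1,\dots,N\}$ with $N\ge2$, and let $d$ be Hamming distance. We measure time by the noise level. The forward process refreshes each coordinate to a uniform symbol at rate one. Its kernel on $\mathcal X^D$ is
$$
T_t(x,z)=\theta_t\lambda_t^{d(x,z)},\qquad \theta_t=(1-\beta_t)^D,\quad \lambda_t=\frac{\beta_t}{(N-1)(1-\beta_t)},\quad \beta_t=\frac{N-1}{N}(1-e^{-t}).
$$

Priors have full support unless stated otherwise. With $p_t=pT_t$, the **concrete score** is $s_t(x,x')=p_t(x')/p_t(x)$ for $d(x,x')=1$. The reverse process runs with $t$ decreasing and jumps from $x$ to $x'$ at rate $s_t(x,x')/N$.

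An estimate $\hat s$, measurable in $t$, is **$\delta$-accurate** if $|\hat s_t(x,x')/s_t(x,x')-1|\le\delta$ for all $t$ and all neighbors $x,x'$. This is the error model of [1, Theorem 1].

### 2.2 Guarantees and Lower Bounds for Score-Based Samplers

**Split Gibbs samplers** originate in [3]. For continuous diffusion priors, Wu et al. [4] prove a Fisher information bound. Xu and Chi [5] prove asymptotic consistency and a robustness bound that depends on a spectral gap. Wang, Weare and Dinner [6] remove the splitting bias for linear Gaussian measurements.

**Hardness results** include the cryptographic intractability of diffusion posterior sampling [7] and query lower bounds in Fisher information [8]. Exponential lower bounds are also known for tempering [9, 10]. Our instances are easy for rejection sampling, and our iteration bound is superexponential with a matching upper bound.

**Inexact scores.** Cao et al. [11] show that Langevin dynamics can fail under exponentially small $L^p$ score error. Gu et al. [12] extend the failure to all algorithms, for errors weaker than sub-Gaussian. Both use a single noise level and place a large error on a set of small probability. Our error is exponentially small everywhere and at all noise levels.

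**Markov chain perturbation.** An entrywise relative perturbation $\delta$ changes the stationary law of an $n$-state chain by $O(n\delta)$ [13]. A walk on a path with a small drift shows that this is sharp; see for example [14, Example 3.2]. We use both ideas, and we embed the path in the cube as a circuit code [15, 16]. The new difficulty is that SGDD can leave the path by raising its noise at any time, so one instance must defeat every sequence of noise levels.

## 3 Main Results

### 3.1 The Sampler

Fix $R>1$ and let $\ell:\mathcal X^D\to[1,R]$. A **schedule** is any finite deterministic sequence $\eta_0,\dots,\eta_{K-1}>0$. Starting from $x^{(0)}\sim p$, iteration $k$ performs two steps with $\eta=\eta_k$.

1. **Likelihood step.** Draw $z\sim U_\eta(x^{(k)},\cdot)$, where $U_\eta(x,z)=T_\eta(x,z)\ell(z)/\ell_\eta(x)$ and $\ell_\eta=T_\eta\ell$.
2. **Prior step.** Run the reverse process with score $\hat s$ from $z$ at time $\eta$ down to time $0$. Its endpoint is $x^{(k+1)}$.

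Let $\mu_k$ be the law of $x^{(k)}$. With exact scores the prior step has kernel $V_\eta(z,x)=p(x)T_\eta(x,z)/p_\eta(z)$. Then $P_\eta=U_\eta V_\eta$ is a two-block Gibbs kernel with stationary law $\pi_\eta\propto p\ell_\eta$.

This corresponds to the potential $d(x,z)\log(1/\lambda_\eta)$. The potential printed in [1] has $(N-1)\lambda_\eta$ in place of $\lambda_\eta$. The two agree for $N=2$. For larger $N$, we use the one for which the denoiser at level $\eta$ is the Gibbs conditional.

All asymptotics are for $D\to\infty$ with $N$ and $R$ fixed, and are uniform over schedules. Define
$$
\varepsilon_0=\frac{\sqrt R-1}{\sqrt R+1}.
$$
We always have $\mathsf{TV}(p,\pi)\le\varepsilon_0$, by (F2) in the appendix. So error $\varepsilon_0$ is achieved by ignoring the measurement.

### 3.2 Tolerance to Score Error

**Theorem 1.** *For all large $D$, the sampler of Section 3.1 satisfies the following.*

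*(a) There are a prior $p$, a likelihood $\ell$ with values in $[1,R]$, and an $N^{-D+o(D)}$-accurate score such that every schedule, of every length $K$, has*
$$\mathsf{TV}(\mu_K,\pi)\ge\varepsilon_0-o(1).$$
*For this prior, the total reverse jump rate is at most $M=2ND^5$, and $|\partial_t\log s_t|\le2M$.*

*(b) For every prior, every likelihood with values in $[1,R]$, and every $N^{-D}D^{-3}$-accurate score, the constant schedule $\eta_k=D^{-2}$ with $K=D^{3D}$ has $\mathsf{TV}(\mu_K,\pi)=O(1/D)$.*

Thus, for each fixed target error in $(0,\varepsilon_0)$, the largest score error that SGDD tolerates on all instances is $N^{-D+o(D)}$. Taking $R$ large makes the error in (a) as close to one as desired.

### 3.3 Number of Iterations with Exact Scores

Let $K^*(D,\varepsilon)$ be the length of the shortest schedule that, with exact scores, achieves $\mathsf{TV}(\mu_K,\pi)\le\varepsilon$ for every prior and every $\ell$ with values in $[1,R]$. It equals zero when $\varepsilon\ge\varepsilon_0$.

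**Theorem 2.** *(a) For fixed $0<\varepsilon<\varepsilon_0$,*
$$
K^*(D,\varepsilon)=\left(\frac{(N-1+o(1))\,D}{4t_*}\right)^{D/2},\qquad t_*=\log\frac{(R-1)(1+vR)}{vR^2-1},\quad v=\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2 .
$$

*(b) There are a mixture of two product measures, obeying the rate bounds of Theorem 1(a), and a likelihood with values in $[1,R]$, with the following property. With exact scores, every schedule of length $K\le(D/(10\log D))^{D/2}$ has error at least $\varepsilon_0-o(1)$.*

For example, $N=2$, $R=2$ and $\varepsilon=0.1$ give $K^*=((c+o(1))D)^{D/2}$ with $c\approx0.75$.

### 3.4 Comparison with the Fisher Information Guarantee

Fix $\eta$. Let $\mu_{k,t}$ be the law of the sampler at level $t$ during its $k$-th prior step. Let $\pi_{\eta,t}$ be the corresponding law for the stationary chain with exact scores. With $f=\pi_{\eta,t}/\mu_{k,t}$, the quantity bounded in [1] is
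$$
\mathsf{FI}_{k,t}=\sum_{d(x,x')=1}\pi_{\eta,t}(x)\frac{\hat s_t(x,x')}{N}\left(\frac{f(x')}{f(x)}-1-\log\frac{f(x')}{f(x)}\right).
$$

**Proposition 3.** *Suppose the true total reverse jump rate is at most $M$ and $\hat s$ is $\delta$-accurate with $\delta\le1/4$. Then the sampler of Section 3.1 with constant noise $\eta$ satisfies*
$$
\frac1{K\eta}\sum_{k<K}\int_0^\eta\mathsf{FI}_{k,t}\,dt\le\underbrace{\frac{2\log R}{K\eta}}_{\text{initialization}}+\underbrace{6M\delta^2}_{\text{score error}} .
$$

This refines the argument of [1] for the idealized sampler. It is quadratic in $\delta$ and needs no bound on the density ratio $f$.

On the instance of Theorem 1(a), take $\eta=D^{-2}$ and $K\ge N^{2D}$. The averaged Fisher information is at most $N^{-2D+o(D)}$, and $\mathsf{TV}(\pi_\eta,\pi)=O(1/D)$. Yet every iterate has error at least $\varepsilon_0-o(1)$. All proofs are in Appendix A.

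## 4 The Hard Instance

The instance for Theorem 1(a) is a product of two blocks. The *timer* has exact scores, and it responds to the likelihood only if the schedule spends a very long time at low noise. The *wire* has no likelihood, and such a schedule lets a tiny score error carry its mass from one end to the other. The parameters are
$$
\omega=(\log D)^{1/4},\quad m=\lceil D/\omega^3\rceil,\quad r=\lceil D/\omega\rceil,\quad \tau=e^{-\omega^2},\quad b=D^{-4}.
$$
An iteration is **cold** if $\eta_k\le\tau$ and **hot** otherwise. We use the notation $T_t$ on each block.

### 4.1 The Timer

Let $A=(1,\dots,1)$ and $B=(2,\dots,2)$ in $\mathcal X^m$, and let $\alpha=1/(1+\sqrt R)$. The prior and likelihood on this block are
$$
g=(1-\alpha)T_b(A,\cdot)+\alpha T_b(B,\cdot),\qquad \ell=1+(R-1)\mathbf 1_{\{B\}}.
$$
The likelihood raises the mass of $B$ from $\alpha+o(1)$ to $1-\alpha+o(1)$. Note that $1-2\alpha=\varepsilon_0$.

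### 4.2 The Wire

Lemma 2 provides points $c_0,\dots,c_L\in\mathcal X^{D-m}$ such that
$$
N^{D-o(D)}\le L\le N^D,\qquad d(c_i,c_{i+1})\le1,\qquad d(c_i,c_j)>r\ \text{ if }|i-j|>D. \tag{1}
$$
Define probability vectors on $\{0,\dots,L\}$ by
$$
w\propto(1,\,N^{-3D},\dots,N^{-3D},\,1/\omega),\qquad \tilde w_i\propto w_i\,e^{Di/L}.
$$
Put $q^i=T_b(c_i,\cdot)$, $q=\sum_iw_iq^i$ and $\tilde q=\sum_i\tilde w_iq^i$. For large $D$,
$$
w_i,\tilde w_i\ge N^{-5D},\qquad \tilde w_L\ge1-e^{-D/2},\qquad q(c_0)=1-o(1),\qquad\tilde q(c_L)=1-o(1). \tag{2}
$$

The true prior on this block is $q$. Let $S=\{c_0,\dots,c_L\}$, and let $\mathcal T$ be the set of points within distance $r/4$ of $S$. The estimate $\hat s_t(x,\cdot)$ is the score of $\tilde q$ when $t\le\tau$ and $x\in\mathcal T$, and the score of $q$ otherwise. Lemma 3 shows that it is $\delta$-accurate with $\delta=5D^2/L$.

### 4.3 The Product

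The full prior is $p=g\otimes q$, and $\ell$ depends only on the timer. Moves in the timer use the exact score, and moves in the wire use $\hat s$. The two blocks therefore evolve independently under a common schedule.

Since $p=p'T_b$ for some law $p'$, every score lies in $[\lambda_b,1/\lambda_b]$. As $\lambda_b\ge b/(2N)$, the total jump rate is at most $M=2ND^5$. The same holds for $q$ and $\tilde q$. Also $\partial_t\log p_t(x)=\sum_{x'}(s_t(x,x')-1)/N$, which gives $|\partial_t\log s_t|\le2M$.

Running the estimated reverse process from the uniform law at time $D$ samples $p$ with error at most $De^{-D}+\delta M$, by (F3) below. Accepting each sample with probability $\ell/R$ then samples $\pi$ with error $e^{-\Omega(D)}$, using at most $R$ samples in expectation.

## 5 Conclusion

For idealized SGDD started from the prior, a worst-case total variation guarantee costs $N^{-D+o(D)}$ in score accuracy and $\Theta(D)^{D/2}$ in iterations, even for bounded likelihoods. Both requirements are tight in the senses of Theorems 1 and 2. A polynomial guarantee must therefore restrict the instance or change the algorithm. Tuning the schedule in advance is not enough.

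## A Theory

**Notations and standard facts.** Implied constants may depend on $N$ and $R$, and in Theorem 2(a) also on its fixed parameters. We take $D$ large throughout.

**(F1)** Both $\beta_t$ and $\lambda_t$ increase with $t$. For $t\le1$ we have $t/4\le\beta_t\le t$ and $t/(2N)\le\lambda_t\le t$. Moreover,
$$
\sum_z\sqrt{T_t(x,z)T_t(x',z)}=a(t)^{d(x,x')},\qquad a(t)=(1-\beta_t)\big(2\sqrt{\lambda_t}+(N-2)\lambda_t\big)\in[1-e^{-t},1].
$$

**(F2)** Reweighting a law by a positive function with $\min/\max\ge v$ moves it by at most $(1-\sqrt v)/(1+\sqrt v)$ in total variation. Indeed, an event of probability $u$ keeps probability at least $uv/(uv+1-u)$, and the loss is largest at $u=1/(1+\sqrt v)$.

**(F3)** Consider two jump processes with rates $Q_t,Q'_t$ and a common initial law. Their endpoint laws are within $\mathbb E\int\sum_{x'\ne X_t}|Q_t-Q'_t|(X_t,x')\,dt$ in total variation, where $X$ follows either process. This follows by coupling their jumps.

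**(F4)** For a pair $(X,Z)$, the Gibbs kernel $H:X\to Z\to X'$ is self-adjoint and positive semidefinite on $L^2$ of the law of $X$. It satisfies $\langle f,(I-H)f\rangle=\mathbb E\operatorname{Var}(f(X)\mid Z)$.

### A.1 Lemmas

On the timer, put $h(x)=\alpha T_b(B,x)/g(x)\in[0,1]$ and $y_k=\mathbb Eh(x^{(k)})-\alpha$. Then $y_0=0$. The posterior mean of $h$ is $1-\alpha+o(1)$, so
$$
\mathsf{TV}(\mu_K,\pi)\ge\varepsilon_0-|y_K|-o(1). \tag{3}
$$

**Lemma 1 (The timer).** *Let the timer have any length $m\in[D/\log D,D]$. Put $\zeta=(\log D)/m$ and $a_k=a(b+\eta_k)$. For every schedule and every $0\le j\le K$,*
$$
|y_K|\le o(1)+|y_j|\prod_{k\ge j:\ \eta_k>\zeta}(1-a_k^{2m})+O(m/\zeta)\,(9\zeta)^{m/2}\sum_{k\ge j:\ \eta_k\le\zeta}\eta_k .
$$

*Proof.* Consider iteration $k$, and write $\eta=\eta_k$ and $f_k=\mu_k/g$. We use the following reference model. A label $\sigma\in\{A,B\}$ equals $B$ with probability $\alpha$, then $X\sim T_b(\sigma,\cdot)$, and then $Z\sim T_\eta(X,\cdot)$. Thus $h(x)=\Pr(\sigma=B\mid X=x)$.

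*Step 1: $f_k\le C:=4R/\alpha$ for every $k$.* We have $f_0=1$ and
$$
f_{k+1}=T_\eta\varphi,\qquad\varphi(z)=\ell(z)\,\mathbb E\big[f_k(X)/\ell_\eta(X)\mid Z=z\big].
$$
Assume $f_k\le C$. For $z\ne B$ we have $\ell(z)=1\le\ell_\eta$, so $\varphi(z)\le C$.

For $z=B$, note that $T_\eta(x,B)\le T_\eta(B,B)$, that $g(A),g(B)\ge\alpha/2$, and that $g$ puts mass $o(1)$ outside $\{A,B\}$. Hence $\Pr(X\notin\{A,B\}\mid Z=B)=o(1)$. Also $f_k\le1/g\le2/\alpha$ on $\{A,B\}$. So $\varphi(B)\le R(2/\alpha+o(1)C)\le C$, and $f_{k+1}\le C$.

*Step 2: iterations with $\eta>\zeta$.* Here $1\le\ell_\eta\le1+R(1-\beta_\zeta)^m=1+o(1)$. For either label and every $z$, the conditional probability of $X=x$ is at most $(\lambda_b/\lambda_\eta)^{d(x,\sigma)}$ times that of $X=\sigma$. Therefore
$$
\Pr(X\ne\sigma\mid\sigma,Z=z)\le(1+N\lambda_b/\lambda_\zeta)^m-1=o(1).
$$
With Step 1, this gives $\mathbb E[f_k(X)/\ell_\eta(X)\mid\sigma,Z=z]=f_k(\sigma)+o(1)$, uniformly in $z$.

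Put $G_A=(1-\alpha)T_{b+\eta}(A,\cdot)$ and $G_B=\alpha T_{b+\eta}(B,\cdot)$. Given the sampler's pair $(x^{(k)},z)$, draw two labels independently. The old label is $B$ with probability $h(x^{(k)})$. The new label is $B$ with probability $G_B(z)/(G_A(z)+G_B(z))=V_\eta h(z)$. Unconditionally, these probabilities are $\alpha+y_k$ and $\alpha+y_{k+1}$.

The probability that the old label is $\sigma$ and the new label differs is
$$
\sum_z\ell(z)\frac{G_AG_B}{G_A+G_B}(z)\;\mathbb E\Big[\frac{f_k(X)}{\ell_\eta(X)}\,\Big|\,\sigma,Z=z\Big]=\Phi\cdot\big(f_k(\sigma)+o(1)\big),\qquad\Phi:=\sum_z\frac{\ell\,G_AG_B}{G_A+G_B}.
$$
Next, $\alpha+y_k=\alpha\,T_bf_k(B)=\alpha f_k(B)+o(1)$. Likewise $1-\alpha-y_k=(1-\alpha)f_k(A)+o(1)$. Subtracting the two label-change probabilities gives
$$
y_{k+1}-y_k=-\rho\,(y_k+o(1)),\qquad\rho=\frac{\Phi}{\alpha(1-\alpha)}.
$$

Let $\Phi_0$ be the sum $\Phi$ with $\ell$ omitted. Then $\Phi_0=\mathbb E\operatorname{Var}(\mathbf 1_{\sigma=B}\mid Z)\le\alpha(1-\alpha)$ and $0\le\Phi-\Phi_0\le RG_A(B)\le RN^{-m}$. So $\rho\le1+o(1)$. Cauchy–Schwarz gives $\Phi_0\ge(\sum_z\sqrt{G_AG_B})^2$, so $\rho\ge a_k^{2m}$. With $\rho_k=\min(\rho,1)\ge a_k^{2m}$, we obtain
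$$
|y_{k+1}|\le(1-\rho_k)|y_k|+\rho_k\,o(1). \tag{4}
$$

*Step 3: iterations with $\eta\le\zeta$.* In the reference model, let $X'\sim V_\eta(Z,\cdot)$. Then $(X',Z)$ has the law of $(X,Z)$. Since $\mu_k\le Cg$ and $U_\eta\le RT_\eta$,
$$
|y_{k+1}-y_k|\le2CR\,\mathbb E|h(Z)-h(X)|\le\frac{2CR}{N}\int_0^\eta\mathbb E\sum_{d(x',X_t)=1}|h(x')-h(X_t)|\,dt,
$$
where $X_t$ is the forward process started at $X$.

Let $\Delta(x)=d(x,B)-d(x,A)$. We have $h/(1-h)=R^{-1/2}\lambda_b^{\Delta}$ and $\lambda_b\le\sqrt\zeta\le1$. Considering each sign of $\Delta$ gives $h\le\zeta^{\Delta/2}$ and $1-h\le\sqrt R\,\zeta^{-\Delta/2}$. Moving to a neighbor changes $\Delta$ by at most $2$. So the inner sum is at most $O(m/\zeta)\,\zeta^{\pm\Delta(X_t)/2}$, for either choice of sign.

Given $\sigma=A$, the coordinates of $X_t$ are independent, and
$$
\mathbb E\big[\zeta^{\Delta(X_t)/2}\mid\sigma=A\big]\le\big(\sqrt\zeta+\beta_{b+t}/\sqrt\zeta\big)^m\le(9\zeta)^{m/2}.
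$$
The same bound holds for $\sigma=B$ with the opposite sign. Hence $|y_{k+1}-y_k|\le O(\eta m/\zeta)(9\zeta)^{m/2}$.

Now iterate this bound and (4). The $o(1)$ terms are uniform and carry total weight $\sum_k\rho_k\prod_{k'>k}(1-\rho_{k'})\le1$. ∎

The next lemma is a circuit code construction in the tradition of [15, 16]. We prove it to obtain the parameters we need.

**Lemma 2 (A long separated path).** *There are points satisfying (1).*

*Proof.* Let $W$ be the size of a Hamming ball of radius $r+2$ in $\mathcal X^D$. Since $r=o(D)$, we have $W=e^{o(D)}$. Choose $k=o(D)$ with $N^k>W^2$, and put $n=D-m-3k$.

Define $\chi:\mathcal X^n\to\mathcal X^k$ greedily so that $0<d(u,u')\le r+2$ implies $d(\chi(u),\chi(u'))>r$. This is possible because at most $W^2$ values are forbidden at each choice.

List $\mathcal X^n$ as a Gray code $u_0,u_1,\dots$, in which consecutive words are neighbors. Segment $i$ of the path begins at $(u_i,\chi(u_i),\chi(u_i),\chi(u_i))$. It first changes $u_i$ to $u_{i+1}$. It then overwrites the three registers in order with $\chi(u_{i+1})$, one symbol per move. A move may leave the point unchanged. The total length is $L=(3k+1)(N^n-1)$, which satisfies (1).

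At each point of segment $i$, at least two registers hold a complete copy of $\chi(u_i)$ or $\chi(u_{i+1})$. Suppose points of segments $i$ and $i'$ are within distance $r$. Some register is complete in both. It holds $\chi(u_e)$ in one and $\chi(u_{e'})$ in the other, with $e\in\{i,i+1\}$ and $e'\in\{i',i'+1\}$.

Then $d(u_e,u_{e'})\le r+2$ and $d(\chi(u_e),\chi(u_{e'}))\le r$, which forces $e=e'$. Hence $|i-i'|\le1$, and the two path indices differ by at most $2(3k+1)\le D$. ∎

**Lemma 3 (Score accuracy).** *The estimate $\hat s$ is $\delta$-accurate with $\delta=5D^2/L=N^{-D+o(D)}$.*

*Proof.* Let $t\le\tau$ and $d(x,c_j)\le r/4$. Let $u$ be $x$ or a neighbor of $x$. Then $d(u,c_j)\le r/4+1$, while (1) gives $d(u,c_i)\ge3r/4-1$ whenever $|i-j|>D$.

By (2), the share of $q_t(u)$, or of $\tilde q_t(u)$, coming from all such indices $i$ is at most
$$
N^{5D}\lambda_{b+t}^{r/2-2}\le N^{5D}(2\tau)^{r/2-2}=e^{-\Omega(D\omega)}.
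$$
For the remaining indices, $\tilde w_i/w_i$ is within a factor $e^{D^2/L}$ of $\tilde w_j/w_j$. So the two scores at $x$ agree up to a factor $e^{2D^2/L}(1+e^{-\Omega(D\omega)})$. The claim follows since $L\le N^D$ and $\omega\to\infty$. ∎

On the wire, let $\hat P_\eta$ be the kernel of one iteration with $\hat s$. Let $F_\eta$ and $\tilde F_\eta$ be the kernels of one iteration with the exact scores of $q$ and $\tilde q$. The likelihood is constant on this block, so these are Gibbs kernels that preserve $q$ and $\tilde q$ respectively, for every $\eta$. By (F3) and Lemma 3,
$$
\mathsf{TV}\big(\hat P_\eta(x,\cdot),F_\eta(x,\cdot)\big)\le\delta M\min(\eta,\tau)\qquad\text{for all }x\text{ and }\eta. \tag{5}
$$

**Lemma 4 (One iteration nearly preserves $\tilde q$).**

*(a) If $\eta\le\tau$, then $\sum_x\tilde q(x)\,\mathsf{TV}\big(\hat P_\eta(x,\cdot),\tilde F_\eta(x,\cdot)\big)\le\eta\,e^{-\Omega(D\omega)}$.*

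*(b) For every $\eta$, $\ \mathsf{TV}(\tilde q\hat P_\eta,\tilde q)\le e^{-\Omega(D)}+\sqrt\omega\,a(b+\eta)^r$.*

*Proof.* (a) The two reverse processes have the same rates on $\mathcal T$. Elsewhere their rates differ by at most $2M$ in total. When $x\sim\tilde q$, the reverse process inside $\tilde F_\eta$ has law $\tilde q_t$ at level $t$. A sample from a component of $\tilde q_t$ lies outside $\mathcal T$ only if more than $r/4$ coordinates differ from its center. So $\tilde q_t(\mathcal T^c)\le2^D(2\tau)^{r/4}=e^{-\Omega(D\omega)}$, and (F3) applies.

(b) By (2) and (5), it suffices to bound $\mathsf{TV}(q^LF_\eta,q^L)$. Put $G_i=T_{b+\eta}(c_i,\cdot)$. Starting from $q^L$, the noisy point $z$ has law $G_L$.

The exact denoiser for $q$ draws an index $I$ with probability proportional to $w_IG_I(z)$, and then denoises under $q^I$. If $I$ were always $L$, the output would have law $q^L$. The distance is therefore at most
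$$
\Pr(I\ne L)\le\sum_{0<i<L}\frac{w_i}{w_L}+\sum_z\frac{G_L\,w_0G_0}{w_0G_0+w_LG_L}\le\omega N^{-2D}+\sqrt\omega\sum_z\sqrt{G_0G_L}.
$$
Now use (F1) and $d(c_0,c_L)>r$. ∎

**Lemma 5 (A long cold run moves the wire to $\tilde q$).** *From any initial law, consecutive cold iterations with $\sum_k\eta_k\ge N^{8D}$ bring the wire within $e^{-\Omega(D)}$ of $\tilde q$.*

*Proof.* By discarding initial iterations, we may assume $\sum_k\eta_k\le N^{8D}+1$.

*Step 1: a Dirichlet form bound.* We decompose over mixture components, in the spirit of [17]. Draw $I\sim w$ and $X\sim q^I$. Obtain $Z$ by refreshing each coordinate with probability $1-e^{-\eta}$. Revealing $I$ and the refreshed set can only decrease $\mathbb E\operatorname{Var}(f(X)\mid Z)$.

Under the product measure $q^i$, take the orthogonal Efron–Stein decomposition $f=\sum_Ef_E$ over coordinate sets $E$. The expected variance given the unrefreshed coordinates is $\sum_E(1-e^{-\eta|E|})\|f_E\|^2\ge(1-e^{-\eta})\operatorname{Var}_{q^i}f$. So (F4) gives, for $\eta\le\tau$,
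$$
\langle f,(I-F_\eta)f\rangle_q\ge\frac\eta2\sum_iw_i\operatorname{Var}_{q^i}f. \tag{6}
$$
The same holds for $(\tilde F_\eta,\tilde q,\tilde w)$. We also record that $q^i(c_i)\ge1/2$ and $q^i(c_{i+1})\ge1/(4ND^4)$.

*Step 2: reaching $S$.* If $f$ vanishes on $S$, then $\operatorname{Var}_{q^i}f\ge\frac12\mathbb E_{q^i}f^2$ by Cauchy–Schwarz. By (6) and positive semidefiniteness, the kernel $F_\eta$ killed on $S$ has norm at most $1-\eta/4$ on $L^2(q)$.

Take the shortest initial portion of the run with total noise at least $D^2$. From any $x$, the $F$-chain avoids $S$ throughout this portion with probability at most $q(x)^{-1/2}e^{-D^2/4}$. This is $e^{-\Omega(D^2)}$, because $q(x)\ge(b/2N)^D$. By (5), the $\hat P$-chain visits $S$ during this portion except with probability $e^{-\Omega(D^2)}+\delta M(D^2+1)=e^{-\Omega(D)}$.

*Step 3: the spectral gap of $\tilde F_\eta$.* Let $\mathcal V=\sum_i\tilde w_i\operatorname{Var}_{q^i}f$. Since $q^i(c_i)\ge1/2$, we have $\mathbb E_{q^i}(f-f(c_i))^2\le3\operatorname{Var}_{q^i}f$. In particular,
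$$(f(c_{i+1})-f(c_i))^2\le12ND^4\operatorname{Var}_{q^i}f.$$
Cauchy–Schwarz along the path and (2) give $(f(c_i)-f(c_0))^2\le12ND^4N^{6D}\mathcal V$. Hence
$$
\operatorname{Var}_{\tilde q}f\le\mathbb E_{\tilde q}(f-f(c_0))^2\le\big(6+24ND^4N^{6D}\big)\mathcal V\le\tfrac12N^{7D}\mathcal V .
$$
By (6) and (F4), $\tilde F_\eta$ contracts mean-zero functions in $L^2(\tilde q)$ by a factor $1-\eta N^{-7D}$.

*Step 4: mixing.* Restart at the first visit to a point $c\in S$. Then $\tilde q(c)\ge N^{-6D}$, and the remaining total noise is at least $N^{8D}/2$. The $\tilde F$-chain from $c$ ends within $N^{3D}\exp(-N^D/2)$ of $\tilde q$.

The law of this chain is at most $N^{6D}\tilde q$ at all times. Telescoping with Lemma 4(a), the final law of the $\hat P$-chain from $c$ differs from it by at most $N^{6D}(N^{8D}+1)e^{-\Omega(D\omega)}=e^{-\Omega(D\omega)}$. ∎

### A.2 Proof of Theorem 1

**Part (a).** The rate bounds were checked in Section 4.3, and the score accuracy is Lemma 3. Fix any schedule.

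Let $j$ be the largest index such that the cold iterations among $j,\dots,K-1$ have total noise at least $N^{9D}$. If there is no such index, put $j=0$. In either case, the cold noise from $j$ onward totals at most $N^{9D}+1$. Define
$$
\Pi=\prod_{k\ge j,\ k\text{ hot}}(1-a_k^{2m}).
$$
Our choice of $m$ gives $\zeta<\tau$ and $(9\zeta)^{m/2}=e^{-\Omega(D\omega)}$. So Lemma 1 yields $|y_K|\le|y_j|\Pi+o(1)$.

*Case 1: there is no such index, or $\Pi\le1/\omega$.* In the first situation $y_j=y_0=0$. In both, $|y_K|=o(1)$, and (3) proves the claim.

*Case 2: the index exists and $\Pi>1/\omega$.* Over the hot iterations $k\ge j$, we then have
$$
\sum_ka_k^{2m}\le\log\omega,\qquad a_k^{2m}\le1-1/\omega. \tag{7}
$$
Each hot iteration has $a_k\ge\tau/2$ by (F1). So there are at most $(2/\tau)^{2m}\log\omega=e^{O(D/\omega)}=e^{o(D)}$ of them.

These hot iterations split the cold iterations from $j$ onward into $e^{o(D)}$ runs. One run must have total noise at least $N^{8D}$. By Lemma 5, the wire is within $e^{-\Omega(D)}$ of $\tilde q$ at the end of that run.

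Each later iteration increases the distance to $\tilde q$ by at most $\mathsf{TV}(\tilde q\hat P_{\eta_k},\tilde q)$. By Lemma 4, the total increase is at most
$$
(N^{9D}+1)e^{-\Omega(D\omega)}+e^{o(D)}e^{-\Omega(D)}+\sqrt\omega\sum_{k\ge j,\ k\text{ hot}}a_k^r .
$$
By (7), the last term is at most $\sqrt\omega\,(\log\omega)(1-1/\omega)^{r/(2m)-1}$. This tends to zero because $r/(2m)\sim\omega^2/2$.

So the wire marginal of $\mu_K$ is within $o(1)$ of $\tilde q$, while the wire marginal of $\pi$ is $q$. By (2), $\mathsf{TV}(\mu_K,\pi)=1-o(1)$. ∎

**Part (b).** Let $\eta=D^{-2}$ and $\delta=N^{-D}D^{-3}$. The jump rates are not bounded uniformly over priors, so we first truncate the reverse process.

Run the exact reverse process from any $z$. Let $J$ be its number of jumps and $\Lambda$ its integrated total jump rate. Given its endpoint, the path is a reversed bridge of the forward process, with independent coordinates.

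In each coordinate of the bridge, the number of refreshes is a mixture of zero and a Poisson$(\eta)$ variable conditioned to be positive. The generating function of the latter at $2$ equals $e^\eta+1\le3$. Hence $\mathbb E2^J\le3^D$.

The exponential martingale of the jump count gives $\mathbb E[2^{-J}e^{\Lambda/2}]=1$. By Cauchy–Schwarz, $\mathbb Ee^{\Lambda/4}\le3^{D/2}$. Therefore, uniformly in $p$ and $z$,
$$
\Pr(J+\Lambda\ge D^2)\le e^{-\Omega(D^2)}. \tag{8}
$$

Define a hybrid process that uses $\hat s$ until the running value of $J+\Lambda$ reaches $D^2$, and uses $s$ afterwards. Here $\Lambda$ is always computed with the true rates. Its path density with respect to the exact process is the product of $\hat s/s$ over the jumps up to the switch, times the exponential of the integrated difference of total rates. This density lies in $[e^{-3\delta D^2},e^{3\delta D^2}]$.

Let $P'$ be the kernel of one iteration with the hybrid prior step. It is entrywise within a factor $e^{3\delta D^2}$ of $P_\eta$. By (8) and the density bound, the switch occurs with probability $e^{-\Omega(D^2)}$. So each row of $P'$ is within $e^{-\Omega(D^2)}$ in total variation of the corresponding row of the actual sampler.

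The Markov chain tree theorem [18] states the following for an irreducible finite chain. The stationary mass of $x$ is proportional to the sum, over spanning trees directed toward $x$, of the product of the transition probabilities on the tree's edges. Each tree here has $N^D-1$ edges. So, as in [13], the stationary law of $P'$ is within a factor $\exp(6\delta D^2N^D)=e^{6/D}$ of $\pi_\eta$.

Since $1-\theta_\eta\le1/D$, we have $\ell_\eta/\ell=1+O(1/D)$, and so $\mathsf{TV}(\pi_\eta,\pi)=O(1/D)$. Finally, $U_\eta(x,z)\ge R^{-1}(\eta/2)^DN^{-D}$, so any two rows of $P'$ overlap in mass at least $R^{-1}(\eta/2)^D$. With $K=D^{3D}$,
$$
\mathsf{TV}(\mu_K,\pi)\le Ke^{-\Omega(D^2)}+\exp\big(-K(\eta/2)^D/R\big)+O(1/D)=O(1/D).\qquad∎
$$

### A.3 Proof of Theorem 2

For part (b), use the timer alone with $m=D$, and apply Lemma 1 with $j=0$. This gives $|y_K|\le o(1)+O(KD)(9\log D/D)^{D/2}=o(1)$, and (3) applies.

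For part (a), define the increasing function
$$
\psi(u)=\frac{1+(R-1)u}{R\,(R-(R-1)u)},\qquad u\in[0,1].
$$
It satisfies $\psi(1/2)=1/R$, $\psi(1)=1$ and $\psi(e^{-t_*})=v$. The condition $0<\varepsilon<\varepsilon_0$ means $1/R<v<1$, so $0<t_*<\log2$.

**Upper bound.** Fix $0<t<t_*$ and use the constant noise level with $\beta_\eta=t/D$. Then $\theta_\eta\to e^{-t}$ and $\lambda_\eta=(t+o(1))/((N-1)D)$.

The ratio $\ell_\eta/\ell$ lies between $\theta_\eta+(1-\theta_\eta)/R$ and $\theta_\eta+(1-\theta_\eta)R$. The quotient of these endpoints is $\psi(\theta_\eta)$, which converges to $\psi(e^{-t})>v$. By (F2), $\mathsf{TV}(\pi_\eta,\pi)\le\varepsilon-\xi$ for a constant $\xi>0$.

Let $d(x,x')=n$. Consider the points $z$ that agree with $x$ on $\lfloor n/2\rfloor$ of the $n$ differing coordinates and with $x'$ on the other differing coordinates. Summing over them gives
$$
\sum_z\min\{T_\eta(x,z),T_\eta(x',z)\}\ge\binom n{\lfloor n/2\rfloor}(1-\beta_\eta)^n\lambda_\eta^{\lceil n/2\rceil}\ge\frac{\theta_\eta\sqrt{\lambda_\eta}}{D+1}(4\lambda_\eta)^{D/2}=:\gamma,
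$$
where we used $4\lambda_\eta\le1$. Since $U_\eta\ge T_\eta/R$, each iteration contracts total variation by a factor $1-\gamma/R$. So $O(1/\gamma)$ iterations suffice, and $\limsup_D(K^*)^{2/D}/D\le(N-1)/(4t)$. Now let $t\uparrow t_*$.

**Lower bound.** For a fixed schedule, $\mu_K$ and $\pi$ extend continuously in $p$ to the closed simplex, because $p_\eta>0$ everywhere. So a schedule that works for all full-support priors also works for priors supported on $\{A,B\}$, where now $A=(1,\dots,1)$ and $B=(2,\dots,2)$ lie in $\mathcal X^D$.

Set $\ell(B)=R$ and $\ell(A)=1$. At any other point, let $\ell$ equal $1$ if the point is closer to $B$, $R$ if it is closer to $A$, and $(1+R)/2$ at a tie. Choose the prior on $\{A,B\}$ so that $\pi(B)=(1+\varepsilon)/2$.

Exchanging the symbols $1$ and $2$ turns $\ell$ into $1+R-\ell$. Hence $\ell_\eta(B)=1+(R-1)u_\eta$ and $\ell_\eta(A)=R-(R-1)u_\eta$ for some $u_\eta\in[0,1]$. With $Z\sim T_\eta(B,\cdot)$,
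$$
u_\eta\le\Pr(Z=B)+\Pr(Z\text{ is closer to }A)+\tfrac12\Pr(\text{tie})=\theta_\eta+\tfrac12\sum_z\min\{T_\eta(A,z),T_\eta(B,z)\}.
$$
By (F1), $u_\eta\le\theta_\eta+\frac12a(\eta)^D$.

The odds of $B$ under $\pi_\eta$ are $\psi(u_\eta)$ times its odds under $\pi$. Under $p$ the factor is $\psi(1/2)$. A factor of exactly $v$ would give $B$ mass $(1-\varepsilon)/2$.

Fix $t\in(t_*,\log2)$, and first suppose $\beta_\eta>t/D$. If $\beta_\eta\le D^{-1/2}$, then $\theta_\eta\le e^{-t}$ and $a(\eta)^D=o(1)$. Otherwise $\theta_\eta=o(1)$, and $\frac12<e^{-t}$. In both cases $u_\eta\le e^{-t}+o(1)$. So there is a constant $\xi>0$ such that, for all these $\eta$,
$$
p(B),\ \pi_\eta(B)\le\frac{1-\varepsilon}2-\xi .
$$
The chain lives on two states, and its second eigenvalue is nonnegative by (F4). Such an iteration therefore replaces $\mu_k(B)$ by a convex combination of $\mu_k(B)$ and $\pi_\eta(B)$.

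If instead $\beta_\eta\le t/D$, the iteration increases $\mu_k(B)$ by at most
$$
P_\eta(A,B)\le R\sum_z\frac{T_\eta(A,z)\,p(B)T_\eta(B,z)}{p(A)T_\eta(A,z)+p(B)T_\eta(B,z)}=O\big(a(\eta)^D\big)\le\left(\frac{4t+o(1)}{(N-1)D}\right)^{D/2}=:\Gamma .
$$
By induction, $\mu_K(B)\le(1-\varepsilon)/2-\xi+K\Gamma$. Error at most $\varepsilon$ requires $\mu_K(B)\ge(1-\varepsilon)/2$, so $K\ge\xi/\Gamma$. Letting $t\downarrow t_*$ completes the proof. ∎

### A.4 Proof of Proposition 3

Write $Q=s_t/N$ and $\hat Q=\hat s_t/N$. Define $u$ by $Q=(1+u)\hat Q$, so that $|u|\le1/3$. Put $\varrho=f(x')/f(x)$. Differentiating along the prior step, in which $t$ decreases, gives
$$
-\partial_t\mathsf{KL}(\pi_{\eta,t}\|\mu_{k,t})=\sum_{x,x'}\pi_{\eta,t}(x)\big[Q\log\varrho-\hat Q(\varrho-1)\big]
=-\tfrac12\mathsf{FI}_{k,t}+\tfrac12\sum_{x,x'}\pi_{\eta,t}(x)\hat Q\big[(1+2u)\log\varrho-\varrho+1\big].
$$
The last bracket is maximized at $\varrho=1+2u$, where it is at most $4u^2$. Also $\hat Qu^2=(Q-\hat Q)^2/\hat Q\le\frac43\delta^2Q$. So the right side is at most $-\frac12\mathsf{FI}_{k,t}+3M\delta^2$.

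Likelihood steps apply the same kernel to both laws, so they do not increase the divergence. Integrate over $t$, sum over $k$, and use $\mathsf{KL}(\pi_\eta\|p)\le\log R$. ∎

## B Discussions

**Limitations and future directions.** The lower bounds concern exact likelihood steps, continuous-time prior steps, and initialization from the prior. They do not cover schedules that react to the trajectory, modified likelihoods, or the additional errors of finite Euler and Metropolis–Hastings subroutines.

The wire is an adversarial mixture with exponentially many components, and the $o(D)$ term in Theorem 1(a) improves on $D$ only slowly. That theorem identifies a worst-case exponent and does not predict performance on the benchmarks of [1]. We leave open whether the score tolerance is within a polynomial factor of $N^{-D}$.
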